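# Undecidability of the BHK Logic of Suszko's Identity over Combinatory Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intuitionistic non-Fregean logic ISCI comes with an informal constructive reading, on which $\phi\equiv\psi$ says that $\phi$ and $\psi$ have the same proofs. We ask which logic this reading validates when it is taken literally, in Kripke models whose proofs are elements of a partial combinatory algebra. We obtain two results. First, the logic is $\Sigma^0_1$-complete, although ISCI is decidable and the identity-free part of the logic is just intuitionistic. Second, it has no axiomatization by schemes in finitely many variables with *modus ponens*. Undecidability and non-axiomatizability hold for every class of models which includes the one-world models over open λ-terms modulo βη, whether a true equation is proved by $\lambda x.x$ alone or by every construction. The main step is to simulate inclusion between classes of proofs by three equations.

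## 1 Introduction

In Suszko's non-Fregean logic two sentences may agree in truth value and still describe different situations. The Sentential Calculus with Identity (SCI) records this difference by means of a connective $\equiv$, of which it assumes only that it is a congruence implying equivalence [4]. When the classical basis is replaced with the intuitionistic one, the meaning of a sentence has to be explained in terms of proofs. The explanation proposed in [6], and adopted by Tomczyk and Leszczyńska-Jasion in [15], extends the Brouwer–Heyting–Kolmogorov (BHK) interpretation: two sentences are identical when their classes of proofs coincide. The main result of [15] is that the intuitionistic calculus, ISCI, is decidable.

The interpretation is used there to motivate the axioms. As far as we know, the converse question has not been examined: *what is the logic of this interpretation, and is it decidable as well?* We answer it for a standard formalization of BHK, in which constructions are elements of an arbitrary partial combinatory algebra.

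The resulting logic is recursively enumerable but undecidable (Theorem 1). This is so already for formulas in a fixed finite set of variables which say that some equations between implicational formulas entail another. Moreover, the logic cannot be reached from ISCI by adding finitely many axiom schemes: for every $n\geq2$ it has a law in $n$ variables which does not follow from its laws in fewer variables (Theorem 2).

## 2 Identity and Classes of Proofs

ISCI was introduced by Łukowski [11]. Its sequent calculi are studied in [6, 15], its natural deduction systems in [5], and its proof-theoretic semantics in [9]. The interpretation we are concerned with may be summarized as follows.

| formula | its proofs |
|---|---|
| $\bot$ | none |
| $\phi\supset\psi$ | the constructions sending all proofs of $\phi$ to proofs of $\psi$ |
| $\phi\equiv\psi$ | the witnesses that $\phi$ and $\psi$ have the same proofs |

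The witness suggested in [15] is $\lambda x.x$, though other options are left open. We shall therefore treat the set of witnesses as a parameter.

Without identity, formal versions of BHK have a long history. Intuitionistic logic is complete for Läuchli's version [10] and incomplete for Kleene's [13], and the logic of Medvedev's version has recently been shown undecidable [1, 12]. In the version used below the identity-free formulas behave intuitionistically (Fact 3), so undecidability is due to $\equiv$.

The closest technical work comes from type theory, where our clause for implication is known as the *simple semantics* of types. Hindley [8] proved type assignment complete for it, using open terms with infinitely many variables of each type. We borrow this device in Lemma 2 and in Section 4.1. Equations between types are studied under the heading of recursive types [3, Part II], and Coppo [7] decides equality of recursively defined types in a semantics built by approximations. Containment between second-order types is undecidable [14]. Our problem differs from both: it has no quantifiers, and it concerns all solutions of an arbitrary finite system of equations.

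### 2.1 Language

We use the language of [15]:
$$\phi::=p\mid\bot\mid\phi\supset\phi\mid\phi\equiv\phi .$$
Implication associates to the right. A formula $\phi\equiv\psi$ is an *equation*. A formula built from variables by $\supset$ alone is *implicational*. In this language ISCI is given by *modus ponens* and the following schemes, where $\otimes\in\{\supset,\equiv\}$:

1. $\phi\supset\psi\supset\phi$
2. $(\phi\supset\psi\supset\chi)\supset(\phi\supset\psi)\supset\phi\supset\chi$
3. $\bot\supset\phi$
4. $\phi\equiv\phi$
5. $(\phi\equiv\psi)\supset\phi\supset\psi$
6. $(\phi\equiv\psi)\supset(\chi\equiv\delta)\supset((\phi\otimes\chi)\equiv(\psi\otimes\delta))$

SCI is obtained by adding Peirce's law.

### 2.2 Proof models

A *partial combinatory algebra* (pca) is a set $A$ with a partial application and elements $\mathsf K,\mathsf S$ such that $\mathsf Kab=a$, $\mathsf Sab$ is defined, and $\mathsf Sabc\simeq ac(bc)$. Application associates to the left, and an expression is defined only if its subexpressions are. A *combinator* is an expression built from $\mathsf K$ and $\mathsf S$ by application. We put $\mathsf I=\mathsf{SKK}$. For $X,Y\subseteq A$ let
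$$X\to Y=\{a\in A:\ ab\text{ is defined and belongs to }Y\text{ for every }b\in X\}.$$

**Definition 1 (proof model).** A *proof model* is a tuple $\langle W,\leq,A,U,v\rangle$, where $\leq$ is a preorder on a non-empty set $W$, $A$ is a pca, $\mathsf I\in U\subseteq A$, and $v$ assigns to each variable $p$ and world $w$ a set $v(p,w)\subseteq A$, monotonically in $w$. The *class of proofs* $|\phi|_w$ is defined by:

- $|p|_w=v(p,w)$ and $|\bot|_w=\emptyset$;
- $|\phi\supset\psi|_w=\bigcap_{w'\geq w}(|\phi|_{w'}\to|\psi|_{w'})$;
- $|\phi\equiv\psi|_w=U$ if $|\phi|_{w'}=|\psi|_{w'}$ for all $w'\geq w$, and $|\phi\equiv\psi|_w=\emptyset$ otherwise.

An equation *holds at* $w$ if it has a proof at $w$. The clauses immediately give

**Fact 1.** *If $w\leq w'$, then $|\phi|_w\subseteq|\phi|_{w'}$.*

**Definition 2 (validity).** $\mathsf{BHK}$ is the set of formulas $\phi$ for which there is a combinator whose value is defined and belongs to $|\phi|_w$ at every world of every proof model.

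One might prefer to let the proof depend on the model, to use total algebras only, or to fix $U$. To cover such variants we also introduce a weak notion of validity.

Let $\Lambda$ be the total combinatory algebra of all λ-terms, open or closed, modulo βη-conversion [2]. Equality of terms will mean βη-equality, and freshness of a variable will refer to chosen representatives. Let $\mathsf I\in U\subseteq\Lambda$. A *term model for* $U$ is a one-world proof model over $\Lambda$ with this $U$; we omit the world from the notation. By $\mathsf{TM}_U$ we denote the set of formulas which have a proof in every term model for $U$.

Our theorems concern sets of formulas $L$ with
$$\mathsf{BHK}\subseteq L\subseteq\mathsf{TM}_U .$$
The logic of any class of proof models containing the term models for $U$ lies in this interval, whether or not a single combinator is required to work throughout the class.

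### Correctness of ISCI

**Fact 2.** *Every theorem of ISCI belongs to $\mathsf{BHK}$.*

*Proof.* By Fact 1, schemes 1–6 are proved by $\mathsf K$, $\mathsf S$, $\mathsf I$, $\mathsf I$, $\mathsf{KI}$ and $\mathsf{K(KI)}$, respectively. For scheme 6, note that $|\phi\otimes\chi|_w$ depends only on the classes of proofs of $\phi$ and $\chi$ at the worlds $w'\geq w$. *Modus ponens* corresponds to application. ∎

**Fact 3.** *A formula without $\equiv$ belongs to $\mathsf{BHK}$ iff it is intuitionistically valid.*

*Proof.* One direction follows from Fact 2. For the other, take an intuitionistic Kripke model and $A=U=\Lambda$. Let $v(p,w)$ be $\Lambda$ if $w$ forces $p$, and $\emptyset$ otherwise. By induction, the same description applies to $|\phi|_w$ for every $\phi$ without $\equiv$. ∎

The converse of Fact 2 fails for simple reasons. The equations $(\bot\supset p)\equiv(\bot\supset q)$ and $(p\equiv q)\equiv(q\equiv p)$ belong to $\mathsf{BHK}$, whereas even SCI proves only equations of the form $\phi\equiv\phi$. Such examples might suggest that a few axioms are missing. The next two sections show that the gap is much wider.

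## 3 Inclusions, reduction, undecidability

The argument has two stages. We first show that equations can simulate inclusions between classes of proofs. Then we use inclusions to force a given program into a class of proofs.

### 3.1 Inclusions

An *inclusion* is an expression $\alpha\sqsubseteq\beta$ with $\alpha,\beta$ implicational. It is not a formula of our language. It *holds at* $w$ if $|\alpha|_{w'}\subseteq|\beta|_{w'}$ for all $w'\geq w$, or equivalently, if $\mathsf I\in|\alpha\supset\beta|_w$.

**Definition 3 (translation).** The *translation* of $\alpha\sqsubseteq\beta$ consists of three equations, in which $m$ and $r$ are new variables, called *auxiliary*:

- (E1) $(r\supset\beta)\equiv(\beta\supset\beta)$,
- (E2) $((m\supset r)\supset\beta)\equiv((\beta\supset\beta)\supset\beta)$,
- (E3) $(m\supset\beta)\equiv(\alpha\supset\beta)$.

A finite set of inclusions is translated by using separate auxiliary variables for each member.

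Fix a combinator $\mathsf T$ such that, in every pca, $\mathsf Ta$ is defined and $\mathsf Tab\simeq ba$.

**Lemma 1.** *In any proof model, if (E1)–(E3) hold at $w$, then so does $\alpha\sqsubseteq\beta$.*

*Proof.* Since $\mathsf I\in|\beta\supset\beta|_w$, (E1) shows that $r\sqsubseteq\beta$ holds at $w$.

Let $w'\geq w$ and $a\in|m|_{w'}$. For $w''\geq w'$ and $b\in|m\supset r|_{w''}$ we have $\mathsf Tab=ba\in|r|_{w''}\subseteq|\beta|_{w''}$. Hence $\mathsf Ta\in|(m\supset r)\supset\beta|_{w'}$. By (E2), $\mathsf Ta\in|(\beta\supset\beta)\supset\beta|_{w'}$, and so $a=\mathsf Ta\mathsf I\in|\beta|_{w'}$.

Thus $\mathsf I\in|m\supset\beta|_w$, and (E3) gives $\mathsf I\in|\alpha\supset\beta|_w$. ∎

In the opposite direction we have to change the model, because (E1)–(E3) call for small classes of proofs which functions into $\beta$ cannot tell apart from large ones. Free λ-variables will supply such classes.

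**Lemma 2.** *Let a finite set of inclusions hold in a term model whose valuation $v$ takes only non-empty values. Then its translation holds in a term model, for the same $U$, whose valuation $v'$ has the following property: for non-auxiliary $p,q$, if $v(p)\neq v(q)$, then $v'(p)\neq v'(q)$.*

*Proof.* Let $\mathcal S$ be the family of the classes of proofs of implicational formulas under $v$. It is countable and closed under $\to$. Its members are non-empty, since $N\in Y$ implies $\mathsf KN\in X\to Y$.

Assign to each λ-variable a member of $\mathcal S$, its *range*, so that each member is the range of infinitely many variables. Call a simultaneous substitution $\sigma$ *admissible* if it sends every variable into its range. For $X\in\mathcal S$ put
$$X^*=\{M\in\Lambda:\ M\sigma\in X\text{ for all admissible }\sigma\}.$$
A variable with range $X$ belongs to $Y^*$ iff $X\subseteq Y$. Hence $X\mapsto X^*$ is injective. For $X,Y\in\mathcal S$ we claim:

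$(\dagger)$ *if $Q\subseteq X^*$ contains infinitely many variables with range $X$, then $Q\to Y^*=(X\to Y)^*$.*

If $M\in(X\to Y)^*$ and $N\in Q$, then $(MN)\sigma=(M\sigma)(N\sigma)\in Y$ for each admissible $\sigma$. This gives one inclusion. Conversely, let $M\in Q\to Y^*$, let $\sigma$ be admissible, and let $N\in X$. Choose a variable $x\in Q$ with range $X$ which is not free in $M$. Let $\sigma'$ send $x$ to $N$ and agree with $\sigma$ elsewhere. Then $\sigma'$ is admissible, so $(M\sigma)N=(Mx)\sigma'\in Y$. This proves $(\dagger)$.

In particular, $X^*\to Y^*=(X\to Y)^*$. Put $v'(p)=v(p)^*$ for non-auxiliary $p$. If an implicational formula in these variables has the value $X$ under $v$, then it has the value $X^*$ under $v'$.

Consider one of the inclusions, $\alpha\sqsubseteq\beta$, and let $X\subseteq Y$ be the values of its sides under $v$. Choose pairwise disjoint infinite sets $Q,F,H$ of variables with ranges $X$, $Y\to Y$ and $Y$, respectively. Put
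$$v'(m)=Q,\qquad v'(r)=R=H\cup\{fx:\ f\in F,\ x\in Q\}.$$
Since $X\subseteq Y$, we have $H\subseteq R\subseteq Y^*$. Moreover,
$$F\subseteq(Q\to R)\subseteq(Y\to Y)^*.$$
The first inclusion is clear. For the second, let $M\in Q\to R$ and choose $x\in Q$ not free in $M$. Then $M=\lambda x.Mx=\lambda x.N$, where $N$ is one of the terms listed in $R$. If $N=fx$, then $M=f\in(Y\to Y)^*$. Otherwise $x$ does not occur in $N$, and $M=\mathsf KN\in Y^*\to Y^*=(Y\to Y)^*$.

Three applications of $(\dagger)$ now yield
$$R\to Y^*=(Y\to Y)^*,\qquad (Q\to R)\to Y^*=((Y\to Y)\to Y)^*,\qquad Q\to Y^*=(X\to Y)^*.$$
These are (E1), (E2) and (E3) under $v'$. ∎

### 3.2 Reduction

Fix a primitive recursive relation $\mathcal R$ such that $\mathcal H=\{n:\exists l\ \mathcal R(n,l)\}$ is $\Sigma^0_1$-complete. We use the standard fact that abstraction, numerals, definition by cases and primitive recursion are available in all pcas by means of the same combinators [16, Chapter 1]. It provides combinators $\mathsf Z,\mathsf{Suc},\mathsf D,\mathsf C$ such that in every pca:

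- the numerals $\overline0=\mathsf Z$ and $\overline{n+1}=\mathsf{Suc}\,\overline n$ are defined;
- $\mathsf D\,\overline n=\mathsf T\,\overline{n+1}$;
- $\mathsf C\,\overline n\,\overline l\,a$ equals $a$ if $\mathcal R(n,l)$, and equals $\mathsf K$ otherwise.

Since $\mathsf T\,\overline n\,\mathsf D=\mathsf T\,\overline{n+1}$ and $\mathsf T\,\overline n\,\mathsf C=\mathsf C\,\overline n$, we get
$$\mathsf{TZ}\,\underbrace{\mathsf D\cdots\mathsf D}_{n}\,\mathsf C\,\overline l\,a=\begin{cases}a&\text{if }\mathcal R(n,l),\\ \mathsf K&\text{otherwise.}\end{cases}\tag{1}$$

Let $\mathit{Sub}$ consist of $\mathsf K$, $\mathsf S$ and all subexpressions of $\mathsf Z,\mathsf{Suc},\mathsf{TZ},\mathsf D,\mathsf C$. This set is finite, and its members are defined in every pca. Take distinct propositional variables $p,q,q_0,\dots,q_4$, and $p_e$ for $e\in\mathit{Sub}$. The set $\mathcal I_n$ consists of the following inclusions:

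- (I1) $(q_1\supset q_2\supset q_1)\sqsubseteq p_{\mathsf K}$;
- (I2) $((q_1\supset q_3\supset q_4)\supset(q_1\supset q_3)\supset q_1\supset q_4)\sqsubseteq p_{\mathsf S}$;
- (I3) $p_e\sqsubseteq(p_{e'}\supset p_{ee'})$, whenever $ee'\in\mathit{Sub}$;
- (I4) $p_{\mathsf Z}\sqsubseteq q_0$ and $p_{\mathsf{Suc}}\sqsubseteq(q_0\supset q_0)$;
- (I5) $p_{\mathsf{TZ}}\sqsubseteq(p_{\mathsf D}\supset\cdots\supset p_{\mathsf D}\supset p_{\mathsf C}\supset q_0\supset p\supset q)$, with $n$ copies of $p_{\mathsf D}$;
- (I6) $q\sqsubseteq p$.

**Lemma 3.** *If $n\in\mathcal H$ and $\mathcal I_n$ holds at a world $w$ of a proof model, then $p\equiv q$ holds at $w$.*

*Proof.* Let $w'\geq w$. The left sides of (I1) and (I2) are proved by $\mathsf K$ and $\mathsf S$. Hence, by induction using (I3), $e\in|p_e|_{w'}$ for all $e\in\mathit{Sub}$. By (I4), every numeral belongs to $|q_0|_{w'}$. Choose $l$ with $\mathcal R(n,l)$. For $a\in|p|_{w'}$, (I5) and (1) give $a\in|q|_{w'}$. The opposite inclusion is (I6). ∎

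### 3.3 Countermodel

Inclusions (I1) and (I2) put more into $p_{\mathsf K}$ and $p_{\mathsf S}$ than the two combinators; for instance, they put in some constant functions. We shall arrange that all unintended proofs are approximations of intended ones.

We use Scott's $D_\infty$ [2, §18.2]. It is a model of βη-conversion with more than one element, partially ordered with a least element $0$. Application is monotone in both arguments, and $d\leq d'$ whenever $dc\leq d'c$ for all $c$.

Let $h(M)$ be the value of $M$ in $D_\infty$ when all its free variables are given the value $0$. Write $M\preceq N$ for $h(M)\leq h(N)$, and let ${\downarrow}N=\{M\in\Lambda:M\preceq N\}$. Application in $\Lambda$ is monotone with respect to $\preceq$.

**Lemma 4.** *If $n\notin\mathcal H$, then for any $U$ the set $\mathcal I_n$ holds in a term model for $U$ whose valuation $v$ takes only non-empty values and satisfies $v(p)\neq v(q)$.*

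*Proof.* Let $X_1,\dots,X_4$ be pairwise disjoint infinite sets of λ-variables. Put
$$v(q_1)=X_1,\qquad v(q_2)=X_2,\qquad v(q_3)=\{gx:g\in X_3,\ x\in X_1\},$$
$$v(q_4)=\{fxN:f\in X_4,\ x\in X_1,\ N\in v(q_3)\},$$
$$v(p_e)={\downarrow}e,\qquad v(q_0)=\bigcup_l{\downarrow}\overline l,\qquad v(q)={\downarrow}\mathsf K .$$
All other variables, including $p$, receive $\Lambda$.

For (I1), let $M$ prove its left side, and choose $x\in X_1$ and $y\in X_2$ not free in $M$. Then $Mxy=x'$ for some $x'\in X_1$, so $M=\lambda xy.x'$. For $d_1,d_2\in D_\infty$ the element $h(M)d_1d_2$ is either $d_1$ or $0$. Hence $M\preceq\mathsf K$.

For (I2), let $M$ prove its left side, and choose $f\in X_4$, $g\in X_3$, $x\in X_1$ not free in $M$. These variables prove the three antecedents. Therefore
$$M=\lambda fgx.f'x'(g'x'')$$
for some $f'\in X_4$, $g'\in X_3$ and $x',x''\in X_1$. Each primed variable either is the corresponding bound variable or is free, in which case it has the value $0$. Thus $h(M)d_1d_2d_3\leq d_1d_3(d_2d_3)$ for all $d_1,d_2,d_3$, and $M\preceq\mathsf S$.

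Inclusions (I3) and (I4) follow from monotonicity of application. So does (I5), because for $n\notin\mathcal H$ the value in (1) is always $\mathsf K$. Inclusion (I6) is trivial.

Finally, $\mathsf{KI}\notin v(q)$. Otherwise $d=h(\mathsf{KI})\,0\,d\leq h(\mathsf K)\,0\,d=0$ for every $d\in D_\infty$. ∎

Putting the four lemmas together, we obtain

**Theorem 1.** *Let $\mathsf I\in U\subseteq\Lambda$ and $\mathsf{BHK}\subseteq L\subseteq\mathsf{TM}_U$. Then $L$ is $\Sigma^0_1$-hard. This is so already for formulas*
$$\varepsilon_1\supset\cdots\supset\varepsilon_k\supset(p\equiv q),$$
*where the $\varepsilon_j$ are equations between implicational formulas, and both $k$ and the finite set of variables are suitably fixed. The logic $\mathsf{BHK}$ itself is $\Sigma^0_1$-complete.*

*Proof.* Let $\Phi_n$ be the displayed formula, with $\varepsilon_1,\dots,\varepsilon_k$ the translation of $\mathcal I_n$. It is computable from $n$, and neither $k$ nor its set of variables depends on $n$.

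Let $n\in\mathcal H$. By Lemmas 1 and 3, $\mathsf I$ proves $p\equiv q$ at every world at which all the $\varepsilon_j$ hold. By Fact 1, the combinator $\mathsf K(\cdots(\mathsf{KI})\cdots)$ with $k$ copies of $\mathsf K$ proves $\Phi_n$ everywhere. Hence $\Phi_n\in\mathsf{BHK}\subseteq L$.

Let $n\notin\mathcal H$. By Lemmas 4 and 2, there is a term model for $U$ in which all the $\varepsilon_j$ hold and $p\equiv q$ does not. In it $\Phi_n$ has no proof, so $\Phi_n\notin L$.

For the upper bound, proof models are the models of a recursive two-sorted first-order theory, with application treated as a ternary relation. Given a combinator $e$ and a formula $\phi$, one can effectively write a sentence saying that $e$ is defined and proves $\phi$ at every world. By Gödel's completeness theorem, $\mathsf{BHK}$ is recursively enumerable. ∎

The same four lemmas give a statement about simple types, in which $U$ plays no role.

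**Corollary 1.** *Fix a class of pcas containing $\Lambda$. It is undecidable whether a finite system of equations between $\to$-terms entails $p=q$, where the variables range over the subsets of any one algebra of the class.*

## 4 Chains, cycles, axiomatizability

An undecidable logic may still have a finite calculus, so a separate argument is needed to exclude one. Fix $n\geq2$ and let $\kappa_n$ be the formula
$$((p_n\supset p_1)\equiv(p_1\supset p_1))\supset((p_1\supset p_2)\equiv(p_2\supset p_2))\supset\cdots\supset((p_{n-1}\supset p_n)\equiv(p_n\supset p_n))\supset(p_1\equiv p_2).$$

**Fact 4.** $\kappa_n\in\mathsf{BHK}$.

*Proof.* The combinator $\mathsf I$ proves each $p_i\supset p_i$. So wherever the antecedents hold, we have $p_n\sqsubseteq p_1\sqsubseteq p_2\sqsubseteq\cdots\sqsubseteq p_n$, and $p_1\equiv p_2$ holds. Thus $\mathsf K(\cdots(\mathsf{KI})\cdots)$ with $n$ copies of $\mathsf K$ proves $\kappa_n$. ∎

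We follow the usual method of refuting $\kappa_n$ in a matrix whose small submatrices validate the whole logic. Removing the first antecedent of $\kappa_n$ turns the cycle into a chain. Most of the work goes into realizing this chain in a term model without unintended identities.

Call a subset of $\Lambda$ *stable* if it is closed under all substitutions. A stable set which contains a variable equals $\Lambda$. Until the end of this section $U$ is stable; both $\{\mathsf I\}$ and $\Lambda$ qualify.

Let $\mathcal C$ be the least family of subsets of $\Lambda$ containing $\emptyset$ and $U$ and closed under $\to$. It is countable and contains $\Lambda=\emptyset\to\emptyset$. Its members will be called *constants*.

**Fact 5.** *Every constant is stable. If $C$ is a constant and $X\subseteq\Lambda$ contains infinitely many variables, then $X\to C=\Lambda\to C$.*

*Proof.* Let $B,C$ be stable, $M\in B\to C$, $N\in B$, and let $\sigma$ be a substitution. Rename the free variables of $N$ injectively, obtaining $N'\in B$ with no free variable in common with $M$. Then $(M\sigma)N$ is a substitution instance of $MN'\in C$. Hence $B\to C$ is stable, and the first claim follows by induction.

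For the second, let $M\in X\to C$ and choose a variable $x\in X$ not free in $M$. Every $MN$ is an instance of $Mx\in C$. ∎

A term is *neutral* if it equals $xM_1\dots M_k$ for a variable $x$ and some $k\geq0$. By the Church–Rosser theorem, $x$, $k$ and the classes of the $M_j$ are then uniquely determined. Substituting a neutral term into a neutral term gives a neutral term.

**Fact 6.** *If $N$ is neutral and $M[N/x]$ equals a variable, then $M$ equals a variable.*

*Proof.* Here we work with representatives. Take $N$ literally of the form $zN_1\dots N_k$, and let $M[N/x]=y$. We use two standard results. A term with a βη-normal form has a β-normal form [2, 15.1.5]. If $M[N/x]$ has a head normal form, then so does $M$ [2, 8.3.13]. We argue by induction on the length of the β-normal form of $M[N/x]$.

The term $M$ is β-equal to some $\lambda u_1\dots u_l.z'M_1\dots M_s$, where the $u_j$ differ from $x,y$ and are not free in $N$. Put $M'_j=M_j[N/x]$. Applying $M[N/x]$ to $u_1,\dots,u_l$ gives
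$$yu_1\dots u_l=\begin{cases}z'M'_1\dots M'_s&\text{if }z'\neq x,\\ zN_1\dots N_kM'_1\dots M'_s&\text{if }z'=x.\end{cases}$$
In the second case $k=0$, for otherwise $N_1$ would reduce to $u_1$, which is not free in it. So in both cases $s=l$ and $M'_j=u_j$.

The β-normal form of $M'_j$ is a proper part of that of $M[N/x]$. By the induction hypothesis, $M_j$ equals a variable. This variable is not $x$, since $N\neq u_j$. Hence $M_j=u_j$ for all $j$, and $M=z'$ by η-conversion. ∎

### 4.1 A model of the chain

**Definition 4 (type).** For $1\leq i\leq n$, a *type of level* $i$ is a formal expression
$$\rho_1\supset\cdots\supset\rho_k\supset p_i\qquad(k\geq0),$$
where each *argument* $\rho_j$ is a non-empty constant or a type. If $i\geq2$, no argument may be $p_{i-1}$.

There are countably many types. Assign a type to each λ-variable so that every type is assigned to infinitely many variables. Let $V_\tau$ be the set of variables of type $\tau$. For a constant $C$ put $V_C=G_C=C$.

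We define sets $P_1,\dots,P_n\subseteq\Lambda$ inductively. For a type $\tau=\rho_1\supset\cdots\supset\rho_k\supset p_i$ we abbreviate
$$G_\tau=V_{\rho_1}\to\cdots\to V_{\rho_k}\to P_i ,$$
which is monotone in $P_i$. The $P_i$ are the least sets such that:

- (P1) if $x$ has type $\rho_1\supset\cdots\supset\rho_k\supset p_i$ and $M_j\in G_{\rho_j}$ for all $j$, then $xM_1\dots M_k\in P_i$;
- (P2) if $i\geq2$, then $P_{i-1}\subseteq P_i$;
- (P3) if $i\geq2$, $M,N\in P_i$ and $x$ has type $p_{i-1}$, then $M[N/x]\in P_i$.

Call $[N/x]$ an *$i$-substitution* if $N\in P_i$ and $x$ has type $p_{i-1}$. There are no $1$-substitutions. Let $G^i_\rho$ be the closure of $G_\rho$ under $i$-substitutions. By stability, $G^i_C=C$ for every constant $C$.

Finally, interpret constants and types by $|C|=C$, $|p_i|=P_i$ and $|\rho\supset\tau|=|\rho|\to|\tau|$.

**Lemma 5.** *For every type $\tau$ we have $V_\tau\subseteq|\tau|\subseteq G_\tau$. If $\tau$ has level $i\geq2$, then $P_{i-1}\to|\tau|=P_i\to|\tau|$.*

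*Proof.* Let $\tau=\rho_1\supset\cdots\supset\rho_k\supset p_i$. The first claim is proved by the induction familiar from reducibility arguments. We have $V_{\rho_j}\subseteq|\rho_j|\subseteq G_{\rho_j}$, trivially for constants and by the induction hypothesis for types. The right inclusions and (P1) give $V_\tau\subseteq|\tau|$. The left ones give $|\tau|\subseteq G_\tau$.

In the second claim, $\supseteq$ follows from (P2). Let $M\in P_{i-1}\to|\tau|$, $N\in P_i$ and $N_j\in|\rho_j|$. Choose $x$ of type $p_{i-1}$ not free in $M,N_1,\dots,N_k$. Then $MxN_1\dots N_k\in P_i$, so $MNN_1\dots N_k\in P_i$ by (P3). ∎

**Lemma 6.** *Every member of $P_i$ has the form $yM_1\dots M_k$, where $y$ has a type $\rho_1\supset\cdots\supset\rho_k\supset p_s$ with $s\leq i$. If $s=i$, then $M_j\in G^i_{\rho_j}$ for all $j$.*

*Proof.* By induction on the generation of the sets. The case (P1) is immediate, and in the case (P2) we have $s<i$. For (P3), let $M=yM_1\dots M_k$. If $y=x$, then $k=0$ and $M[N/x]=N$, to which the induction hypothesis applies. Otherwise the head remains $y$, and each argument undergoes one more $i$-substitution. ∎

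**Lemma 7.** *Distinct types have distinct interpretations, and the interpretation of a type is never a constant.*

*Proof.* We proceed in four steps.

(a) *Let a variable of type $\tau$ belong to $G_{\tau'}$, where the types $\tau,\tau'$ have arguments $\rho_j,\rho'_j$ and levels $i,i'$. Then they have equally many arguments and $i\leq i'$. If $i=i'$, then $V_{\rho'_j}\subseteq G^i_{\rho_j}$ for all $j$.*

The sets $V_{\rho'_j}$ are non-empty, and the variable applied to arbitrary members of them belongs to $P_{i'}$. Now use Lemma 6 and the uniqueness of the form of a neutral term.

(b) *If $\tau$ is a type, then $\Omega=(\lambda x.xx)(\lambda x.xx)$ belongs to no $G^i_\tau$.*

By Lemma 6, the members of the sets $P_s$ are neutral. Thus every member of $G_\tau$ becomes neutral when applied to some sequence of terms. This property is preserved by $i$-substitutions, and $\Omega$ lacks it.

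(c) *Let $\rho$ be a type which is an argument of a type of level $i$. Then every variable in $G^i_\rho$ belongs to $G_\rho$.*

We use induction on the number of $i$-substitutions. Let $y=M[N/x]$ be the last step. By Fact 6, $M$ is a variable, so $M\in G_\rho$ by the induction hypothesis. If $M\neq x$, then $y=M$ and we are done. If $M=x$, then $y=N\in P_i$, and $G_\rho$ contains a variable of type $p_{i-1}$. By (a), $\rho=p_s$ with $s\geq i-1$. Definition 4 excludes $s=i-1$, so $y\in P_i\subseteq P_s=G_\rho$.

(d) *If $G_{\tau'}$ contains a variable of type $\tau$ and $G_\tau$ contains a variable of type $\tau'$, then $\tau=\tau'$.*

We use induction on the length of $\tau$. By (a), the two types have the same level $i$ and equally many arguments, and corresponding arguments $\rho,\rho'$ satisfy
$$V_{\rho'}\subseteq G^i_\rho,\qquad V_\rho\subseteq G^i_{\rho'} .$$
If both are constants, this says that $\rho=\rho'$. If both are types, then $\rho=\rho'$ by (c) and the induction hypothesis. Suppose that one of them, say $\rho$, is a constant and the other is a type. Then $\rho$ contains a variable, so $\rho=\Lambda$ and $\Omega\in G^i_{\rho'}$. This contradicts (b).

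By Lemma 5, $|\tau|=|\tau'|$ implies the assumption of (d), which proves the first claim. By Lemma 5 and (b), $|\tau|$ contains a variable but not $\Omega$. So it is not stable, and hence not a constant. ∎

### 4.2 Closing the cycle

Now let $p_0$ stand for $p_n$. *Cyclic types* are defined as in Definition 4, except that the restriction on arguments is imposed, throughout the expression, for $i=1$ as well. Every cyclic type is a type.

Let $\mathbf M_n$ be the algebra whose elements are the constants and the cyclic types. It interprets $\bot$ by $\emptyset$. It interprets an equation by $U$ if the values of its sides are equal, and by $\emptyset$ otherwise. Implication is interpreted by the operation $\rhd$ below, where $B,C$ are constants and $\tau$ is a cyclic type of level $i$:
$$B\rhd C=B\to C,\qquad \tau\rhd C=\Lambda\to C,\qquad \emptyset\rhd\tau=\Lambda,$$
$$p_{i-1}\rhd\tau=p_i\supset\tau,\qquad \rho\rhd\tau=\rho\supset\tau\quad\text{for }\rho\notin\{\emptyset,p_{i-1}\}.$$
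All elements other than $\emptyset$ are *designated*.

**Fact 7.** *In $\mathbf M_n$ modus ponens preserves designated values and the axioms of SCI are always designated, but $\kappa_n$ is refuted.*

*Proof.* By inspection, $\rho\rhd\rho'=\emptyset$ iff $\rho\neq\emptyset$ and $\rho'=\emptyset$. An equation is designated iff its sides have the same value. This gives the first two claims. If each variable $p_i$ is given the value $p_i$, then all antecedents of $\kappa_n$ have the value $U$, while $p_1\equiv p_2$ has the value $\emptyset$. ∎

**Lemma 8.** *Consider an assignment of elements of $\mathbf M_n$ to fewer than $n$ variables. There is a term model for $U$ in which a formula in these variables has a proof iff it is designated under the assignment.*

*Proof.* Some $p_i$ is not among the assigned values. Cyclic shifts of the indices induce automorphisms of $\mathbf M_n$ fixing the constants, so we may assume that it is $p_n$. No operation takes the value $p_n$. Hence $\mathbf M_n\setminus\{p_n\}$ is a subalgebra, and it contains the values of all the formulas in question.

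On this subalgebra we have $|\rho\rhd\rho'|=|\rho|\to|\rho'|$. For $\tau\rhd C$ this follows from Fact 5, since $V_\tau\subseteq|\tau|$. For $p_{i-1}\rhd\tau$ it follows from Lemma 5, because the case $i=1$ would require the omitted element. The remaining cases are immediate.

By Lemma 7 the map $\rho\mapsto|\rho|$ is injective, and it fixes $U$ and $\emptyset$. So it also respects the interpretations of $\equiv$ and $\bot$, and it sends only $\emptyset$ to $\emptyset$. Composing the assignment with this map gives the required term model. ∎

Call a rule $\phi_1,\dots,\phi_k/\psi$ *$U$-correct* if $\psi$ has a proof in every term model for $U$ in which all the $\phi_j$ have proofs. The $U$-correct rules without premises are the members of $\mathsf{TM}_U$. We arrive at

**Theorem 2.** *Let $U\subseteq\Lambda$ be stable and contain $\mathsf I$, and let $n\geq2$. The formula $\kappa_n\in\mathsf{BHK}$ cannot be derived by modus ponens and substitution instances of $U$-correct rules each of which has fewer than $n$ variables.*

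*Consequently, no $L$ with $\mathsf{BHK}\subseteq L\subseteq\mathsf{TM}_U$ is axiomatized by modus ponens and a set of axiom schemes with a bounded number of variables. In particular, no such $L$ is a finite axiomatic extension of ISCI.*

*Proof.* By Lemma 8, a $U$-correct rule with fewer than $n$ variables preserves designated values under every assignment in $\mathbf M_n$. Therefore so do its substitution instances, and by Fact 7 so does *modus ponens*. Every formula derived by these means is thus always designated, whereas $\kappa_n$ is not.

For the second claim, the axioms of $L$ would belong to $\mathsf{TM}_U$, while $L$ contains every $\kappa_n$ by Fact 4. ∎

## 5 Final remarks

We have shown that sameness of proofs, interpreted over partial combinatory algebras, has a logic which is undecidable and cannot be axiomatized by schemes in finitely many variables. ISCI is a correct and decidable approximation of it. The formulas responsible for both results contain neither $\bot$ nor equations nested within equations, so the difficulty comes from the BHK clause for implication together with equality of classes of proofs.

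Our countermodels make essential use of free λ-variables. The theorems therefore do not settle the case in which the constructions are restricted to Kleene's algebra of indices alone, or to closed λ-terms alone. In particular, we do not know whether the entailment problem of Corollary 1 is undecidable over either of these two algebras.
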